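# Fisher Ratio Sampling and Uncertainty Sampling in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

The sampling distribution that minimizes the Fisher information ratio is determined for logistic regression on a Gaussian pool whose size $N$ is polynomial and superlinear in the dimension $d$. Up to a uniformly small error, each weight is the positive part of an explicit quadratic function of the sample. For $N\ll d^{7/4}$, the semidefinite program that defines this distribution reduces to uncertainty sampling with an Epanechnikov kernel, supported on $\Theta(N^{2/3}d^{1/3})$ samples. For $N\gg d^{7/4}$, its solution is asymptotically singular to every rule based on the predicted probabilities alone. The transition is described with exact constants. Two consequences for sequential learning follow. The limiting cost of computing the distribution at an outdated parameter is found for drift of any fixed size. Querying the $K$ samples of largest weight, a shortcut used in earlier experiments, is shown to lose nothing to first order.

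## 1 Introduction

A recommendation system that follows the changing preferences of a user must repeatedly decide which items to ask about. Bu, Lu and Veeravalli [1] make this decision with a semidefinite program (SDP). Given a pool and the previous estimate $\theta=\hat\theta_{t-1}$, they compute

$$
\hat\Gamma=\arg\min_{\Gamma}\ \mathrm{Tr}\big(I_\Gamma(\theta)^{-1}I_U(\theta)\big), \tag{1}
$$

where $I_\Gamma$ is the Fisher information under a distribution $\Gamma$ on the pool and $U$ is the uniform distribution. In their logistic regression experiment on user ratings, questions cannot be repeated. They therefore query the $K$ items of largest weight instead of sampling.

This raises a question: which samples does (1) select, and in what order? If its weights simply favor uncertain predictions, the SDP is an expensive form of uncertainty sampling. Keeping only the largest weights would then be dangerous, because samples on the decision boundary say nothing about the length of $\theta$. The shortcut is also ambiguous once $K$ exceeds the number of nonzero weights.

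The question is difficult for three reasons: 1) the weights are coupled through the inverse of a large random matrix; 2) very different distributions attain the optimal value to first order, so that value does not identify the solution; 3) ranking the samples requires control of every individual weight.

We answer it for Gaussian pools. We give a formula for all the weights of $\hat\Gamma$, and show that the SDP is asymptotically a form of uncertainty sampling exactly when $N\ll d^{7/4}$. We then compute its Fisher information ratio under a drift of arbitrary fixed size. On isotropic pools, the guarantee in [1] requires a drift of order $d^{-1/2}$. Finally, we prove that the $K$ largest weights attain the same ratio, including in a range where the $K$ most uncertain samples are worse by an unbounded factor.

### 1.1 Related Work

The Fisher information ratio was proposed for active learning in [2]. It was justified as the leading constant in the excess risk of maximum likelihood estimation in [3, 4]. Rounding methods with guarantees, based on regret minimization, appear in [5, 6]. These works bound the performance of a design without describing the optimizer on a random pool, and they do not cover rounding by the largest weights.

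*Uncertainty sampling* [7] queries the samples nearest the decision boundary. Its asymptotic efficiency for logistic regression in fixed dimension is analyzed in [8], and our first-order gain without drift is of the same kind. Selection based on an imperfect surrogate model is studied in [9], whose high-dimensional results concern score-based rules with $N$ proportional to $d$.

In *optimal design*, solutions for logistic models on continuous regions typically lie on two level sets of the logit [10]. On our pools, the limiting law of the queried logits instead has a single mode, at zero. For linear regression in fixed dimension, D-optimal subsampling of an elliptical population thresholds the Mahalanobis norm [11]. That norm also appears in our formula.

Our proof uses a Gram matrix estimate developed for *ellipsoid fitting* [12], a feasibility problem whose sharp threshold has since been established (see [13, 14]). It also uses the leave-one-out method for high-dimensional convex optimization [15]. We know of no earlier description of the solution of (1) for a high-dimensional logistic model.

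Section 2 specifies the model, and Section 3 gives the explicit sampling rule. Section 4 states the guarantees, and Section 5 concludes.

## 2 Problem Setting

We write $a_+=\max(a,0)$, $a_-=(-a)_+$ and $\|x\|_A=\sqrt{x^\top Ax}$. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm. The variable $Z$ is standard normal, with density $\varphi$ and distribution function $\Phi$. Both $X\prec Y$ and $X=O_\prec(Y)$ mean that $|X|\le(\log d)^CY$ for a constant $C$. Limits are taken as $d\to\infty$, in probability for random quantities. "With high probability" means with probability tending to one.

The pool consists of independent samples $x_1,\dots,x_N\sim\mathcal N(0,\Sigma)$ in $\mathbb R^{d+1}$, with $\Sigma$ positive definite. For the logistic model,

$$
I_\Gamma(\theta)=\frac14\sum_{i=1}^N\Gamma_i\,\omega(\theta^\top x_i)\,x_ix_i^\top,\qquad \omega(\eta)=\frac1{\cosh^2(\eta/2)}.
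$$

For any nonnegative weights $\Gamma$, let

$$
F(\Gamma;\theta)=\mathrm{Tr}\big(I_\Gamma(\theta)^{-1}I_U(\theta)\big),
$$

with $F=\infty$ if $I_\Gamma$ is singular. When the true parameter is $\theta^*$, the leading term of the excess risk from $K$ labels is $F(\Gamma;\theta^*)/(2K)$ as $K\to\infty$ [1, 3]. Passive sampling has $F=d+1$.

The *pilot* $\theta$ used in (1) and the true parameter $\theta^*$ are deterministic. In the sequential problem, this corresponds to drawing a fresh pool and conditioning on the past. Put $\beta=\|\theta\|_\Sigma$ and

$$
\eta_i=\theta^\top x_i,\qquad R_i=\frac{x_i^\top\Sigma^{-1}x_i-\eta_i^2/\beta^2}{d}-1. \tag{2}
$$

Thus $\eta_i$ is the predicted logit, and $R_i$ measures the excess squared length of $x_i$ parallel to the decision boundary. A generic pair $(\eta,R)$ has independent components, with $\eta\sim\mathcal N(0,\beta^2)$ and $R\sim\chi^2_d/d-1$. We also use

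$$
\kappa(a)=\mathbb E\,\omega(aZ),\qquad c_\beta=\frac{\mathbb E[\eta^2\omega(\eta)]}{\kappa(\beta)},\qquad f_0=\frac1{\beta\sqrt{2\pi}}.
$$

## 3 Algorithm

The following heuristic motivates the rule and is not used in the proofs. Suppose that $\Gamma$ is spread over many samples near the boundary, and let $\sigma^2=\sum_i\Gamma_i\eta_i^2$. Expanding the matrix inverse suggests

$$
\frac{F(\Gamma;\theta)}{d\,\kappa(\beta)}\approx1+d\sum_i\Gamma_i^2-\sum_i\Gamma_iR_i+\frac{\sigma^2}4+\frac{c_\beta}{d\sigma^2}.
$$

The four corrections favor, respectively, many samples, long samples, uncertain labels, and enough spread in the logits to estimate the length of $\theta$. Minimizing their sum leads to the deterministic equations

$$
N\,\mathbb E(R-\lambda\eta^2-\tau)_+=2d,\qquad
\sigma^2=\frac N{2d}\mathbb E\big[\eta^2(R-\lambda\eta^2-\tau)_+\big],\qquad
\lambda=\frac14-\frac{c_\beta}{d\sigma^4}. \tag{3}
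$$

**Algorithm 1: Explicit Fisher Ratio Sampling**

**Input:** The pool, its population covariance $\Sigma$, and the pilot $\theta$.

1. Solve (3) for $(\lambda,\tau,\sigma)$.
2. Compute $\eta_i$ and $R_i$ from (2), and set $g_i=R_i-\lambda\eta_i^2-\tau$.

**Output:** The distribution with weights proportional to $(g_i)_+$.

For whitened features, Step 2 takes $O(Nd)$ operations.

## 4 Theoretical Performance Guarantees

We first show that Algorithm 1 recovers the solution of the SDP. We then describe that solution, its behavior under drift, and its largest weights. Proofs are in the appendices.

### 4.1 Assumptions

**Assumption 1.** The numbers $\beta>0$ and $\delta\in(0,1/2)$ are fixed, and $d^{1+\delta}\le N\le d^{1/\delta}$.

This assumption holds throughout, and constants may depend on $\beta$ and $\delta$. The queried logits will have the scale

$$
h=\max\big\{(d/N)^{1/3},\ d^{-1/4}\big\},
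$$

which tends to zero polynomially in $d$.

### 4.2 The Optimal Sampling Distribution

**Lemma 1.** *For large $d$, (3) has a unique solution with $\lambda\in(0,1/4)$ and $\sigma>0$. With $s=N\,\mathbb P(R-\lambda\eta^2>\tau)$, it satisfies*

$$
\lambda\ge\frac1{\log d},\qquad \sigma\asymp h,\qquad \tau\prec h^2,\qquad \frac d{h^2}\lesssim s\prec\frac d{h^2}.
$$

*Replacing $\tau$ by $\tau\pm h^{5/2}$ in the definition of $s$ multiplies it by $1+o(1)$. Halving $\lambda$ as well multiplies it by $\sqrt2+o(1)$.*

**Theorem 1.** *With high probability, (1) has a unique solution, and*

$$
\hat\Gamma_i=\frac1{2d}\big(R_i-\lambda\eta_i^2-\tau+e_i\big)_+\quad\text{for all } i\le N,\qquad \max_i|e_i|\prec h^3. \tag{4}
$$

*Its total variation distance from the output of Algorithm 1 is $O_\prec(h)$. Its number $\hat s$ of nonzero weights satisfies $\hat s/s\to1$.*

### 4.3 Comparison with Uncertainty Sampling

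Call a distribution on the pool an *uncertainty rule* if it is computed from $\eta_1,\dots,\eta_N$ alone, or equivalently from the predicted probabilities. Let $\hat\eta$ be the logit of a sample drawn from $\hat\Gamma$, conditionally on the pool. Define $m_k(\zeta)=\mathbb E(Z-\zeta)_+^k$.

**Theorem 2.**

*(a) Suppose $N/d^{7/4}\to0$, and let $a=(6d/(f_0N))^{1/3}$. The total variation distance between $\hat\Gamma$ and the uncertainty rule with weights proportional to $(a^2-\eta_i^2)_+$ tends to zero. The law of $\hat\eta/a$ converges weakly to the Epanechnikov law, with density $\frac34(1-y^2)_+$, and*

$$
\hat s\sim\Big(\frac{24\,dN^2}{\pi\beta^2}\Big)^{1/3}.
$$

*(b) Suppose $N/d^{7/4}\to\nu\in(0,\infty)$. The equations*

$$
f_0\nu\,m_{3/2}(\zeta)=3\cdot2^{-7/4}\sqrt\lambda,\qquad
\lambda+\frac{25c_\beta}2\Big(\frac{\lambda\,m_{3/2}(\zeta)}{m_{5/2}(\zeta)}\Big)^2=\frac14 \tag{5}
$$

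*have a unique solution $(\lambda_\nu,\zeta_\nu)$. The law of $d^{1/4}\hat\eta$ converges weakly to the law with density proportional to $m_1(\zeta_\nu+\lambda_\nu y^2/\sqrt2)$, and*

$$
\hat s\sim\frac3{\sqrt2}\,\frac{m_{1/2}(\zeta_\nu)}{m_{3/2}(\zeta_\nu)}\,d^{3/2}.
$$

*Every uncertainty rule has expected total variation distance at least $\Phi(\zeta_\nu)-o(1)$ from $\hat\Gamma$.*

*(c) Suppose $N/d^{7/4}\to\infty$. The law of $d^{1/4}\hat\eta$ converges weakly to $\mathcal N(0,2\sqrt{c_\beta})$, and*

$$
\hat s\sim2d^{3/2}\sqrt{\log(N/d^{7/4})}.
$$

*The total variation distance between $\hat\Gamma$ and any uncertainty rule tends to one.*

**Remark 1.** The transition occurs when the squared bandwidth $(d/N)^{2/3}$ reaches $d^{-1/2}$, the size of the fluctuations of $R_i$. At the same scale, the need to estimate the length of $\theta$ stops the band from narrowing. The transition concerns which samples are selected. As the next theorem shows, the first-order value of $F$ is the same in all three regimes.

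### 4.4 The Effect of Drift

Let $\beta_*=\|\theta^*\|_\Sigma>0$ and $\rho_\perp=\min_{a\in\mathbb R}\|\theta^*-a\theta\|_\Sigma$ be fixed. The distribution $\hat\Gamma$ is still computed at the pilot $\theta$.

**Theorem 3.**

$$
\frac{F(\hat\Gamma;\theta^*)}d\to\frac{\kappa(\beta_*)}{\kappa(\rho_\perp)}\le1,
\qquad
\frac{F(\hat\Gamma;\theta^*)}{\min_\Gamma F(\Gamma;\theta^*)}\to\frac1{\kappa(\rho_\perp)}\le\sqrt{1+\frac{\rho_\perp^2}2}.
$$

**Remark 2.** Only the component of the drift orthogonal to the pilot matters. An outdated design is never worse than passive sampling to first order, even without mixing it with $U$.

For comparison, Theorem 1 of [1] requires $L_4\rho<1$, where $\rho$ bounds the drift and $L_4$ is a pointwise self-concordance constant. Since $\nabla_\theta\log\omega(\theta^\top x)=-\tanh(\theta^\top x/2)\,x$, we have $L_4\gtrsim\sqrt d$ when $\Sigma=I$.

### 4.5 Querying the Largest Weights

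Let $\Gamma^{(K)}$ be uniform on the $K$ samples of largest weight under $\hat\Gamma$, with ties broken arbitrarily. Mixing $\hat\Gamma$ with $U$, as in [1], does not change this ranking.

**Theorem 4.** *If $d^{1+\delta}\le K\le(1-\delta)s$, then*

$$
\frac{F(\Gamma^{(K)};\theta^*)}d\to\frac{\kappa(\beta_*)}{\kappa(\rho_\perp)}.
$$

*In particular, $\Gamma^{(K)}$ is asymptotically optimal when $\theta=\theta^*$.*

**Remark 3.** Let $\theta=\theta^*$, and let $\Gamma$ be uniform on the $K$ smallest values of $|\eta_i|$. With high probability these logits are $O(K/N)$, so

$$
F(\Gamma;\theta)\ge\frac{\theta^\top I_U(\theta)\,\theta}{\theta^\top I_\Gamma(\theta)\,\theta}\gtrsim\Big(\frac NK\Big)^2.
$$

For $K\ll N/\sqrt d$, this exceeds the ratio of passive sampling by an unbounded factor. This can happen within Theorem 2(a), where $\hat\Gamma$ itself is close to an uncertainty rule. The small terms $R_i$ in (4) then barely affect the distribution, but they reorder its largest weights enough to prevent the failure.

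## 5 Conclusions

For high-dimensional logistic regression on Gaussian pools, the Fisher ratio SDP has an explicit asymptotic solution. It is a soft form of uncertainty sampling below $N\asymp d^{7/4}$, and it also selects by length above that scale. Its first-order performance degrades gradually under drift and survives the rounding used in [1].

These results concern the Fisher information ratio, and do not by themselves bound the finite-sample risk of an estimator. They also give no numerical guarantee at the small dimension used in the experiments of [1]. Non-Gaussian pools and growing $\beta$ remain open.

## A Proof of Lemma 1

**Existence and uniqueness.** For $\lambda\in[0,1/4]$, the first two equations in (3) define continuous functions $\tau(\lambda)$ and $\sigma^2(\lambda)$. The random variable $q_\lambda=\frac N{2d}(R-\lambda\eta^2-\tau(\lambda))_+$ maximizes

$$
\mathbb E\big[q(R-\lambda\eta^2)-(d/N)q^2\big]\qquad\text{over } q\ge0,\ \mathbb Eq=1.
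$$

Adding the optimality inequalities for two values of $\lambda$ shows that $\sigma^2(\lambda)=\mathbb E[q_\lambda\eta^2]$ is nonincreasing. Hence $\lambda+c_\beta/(d\sigma^4(\lambda))$ is strictly increasing. It equals $c_\beta/(d\beta^4)<1/4$ at $\lambda=0$ and exceeds $1/4$ at $\lambda=1/4$. So (3) has exactly one solution.

**Asymptotic equations.** Take any sequence $\lambda\in[1/\log d,1/4]$, and put $\tau=\tau(\lambda)$ and $\zeta=\tau\sqrt{d/2}$. Since $2d\le N\,\mathbb E(R-\tau)_+$, the chi-square tail bound gives $\zeta\lesssim\sqrt{\log d}$. If $\tau<0$, then

$$
2d\ge N\,\mathbb P(R\ge0)\,\mathbb E(|\tau|-\eta^2/4)_+\gtrsim N\min(1,|\tau|)^{3/2}.
$$

In either case $\tau\prec h^2$.

The event $|R|>d^{-1/2}\log d$ contributes less than any power of $1/d$ to the expectations under consideration. Outside it, Stirling's formula shows that the density of $\sqrt{d/2}\,R$ is uniformly $(1+o(1))\varphi$. Also, $R-\lambda\eta^2>\tau$ then forces $\eta\prec h$, where the density of $\eta$ is $(1+o(1))f_0$.

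For $w>0$, the integrals of $1$, $w-\lambda\eta^2$ and $\eta^2(w-\lambda\eta^2)$ over $\{\eta:\lambda\eta^2<w\}$ are, respectively,

$$
2\lambda^{-1/2}w^{1/2},\qquad \tfrac43\lambda^{-1/2}w^{3/2},\qquad \tfrac4{15}\lambda^{-3/2}w^{5/2}.
$$

Taking $w=R-\tau$ and averaging gives

$$
\frac{f_0N}{d^{7/4}}m_{3/2}(\zeta)\sim3\cdot2^{-7/4}\sqrt\lambda,\qquad
\sqrt d\,\sigma^2\sim\frac{\sqrt2}{5\lambda}\frac{m_{5/2}(\zeta)}{m_{3/2}(\zeta)},\qquad
s\sim\frac{3d^{3/2}}{\sqrt2}\frac{m_{1/2}(\zeta)}{m_{3/2}(\zeta)}. \tag{6}
$$

By dominated convergence, with $k!=\int_0^\infty x^ke^{-x}dx$,

$$
m_k(\zeta)\sim|\zeta|^k\quad(\zeta\to-\infty),\qquad m_k(\zeta)\sim k!\,\zeta^{-k-1}\varphi(\zeta)\quad(\zeta\to\infty). \tag{7}
$$

In particular, $m_{k+1}/m_k\asymp(1+\zeta_-)/(1+\zeta_+)$.

**Bounds at the solution.** At $\lambda=1/\log d$, (6) gives $d\sigma^4\gtrsim\log d$, so $\lambda+c_\beta/(d\sigma^4)\to0$. The solution of (3) therefore has $\lambda>1/\log d$. It satisfies (6) and

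$$
\frac14-\lambda\sim\frac{25c_\beta}2\Big(\frac{\lambda\,m_{3/2}(\zeta)}{m_{5/2}(\zeta)}\Big)^2. \tag{8}
$$

Thus $\lambda\asymp1/(1+\zeta_+)$. The first relation in (6) now gives $1+\zeta_-\asymp h^2\sqrt d$. The other two give $\sigma\asymp h$ and $s\asymp(1+\zeta_+)d/h^2$.

Finally, the same integration shows that the perturbed counts in the lemma are asymptotically proportional to $\lambda^{-1/2}m_{1/2}(\zeta)$, evaluated at the perturbed parameters. Moving $\tau$ by $h^{5/2}$ moves $\zeta$ by $O(h^{1/2}(1+\zeta_-))$. By (7) and $\zeta\lesssim\sqrt{\log d}$, this multiplies $m_{1/2}$ by $1+o(1)$. ∎

## B Proof of Theorem 1

We minimize over a small box around the proposed solution. A leave-one-out argument then shows that the added constraints are inactive.

### B.1 Preliminaries

We use the following known results.

**Lemma 2.** *Let $u,u_1,\dots,u_n$ be independent and uniform on the sphere of radius $\sqrt d$ in $\mathbb R^d$. There are absolute constants $c,C>0$ for which the following hold.*

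*(i) [12, Lemma 2.1] Let $\Theta_{ij}=(u_i^\top u_j)^2/d^2$. With probability at least $1-1/n-2e^{-cn}$,*

$$
\big\|\Theta-(1-1/d)I-\mathbf 1\mathbf 1^\top/d\big\|\le C\big(1/d+\sqrt n/d+n/d^2\big).
$$

*(ii) (Spherical concentration and [12, Lemma 3.2].) For a fixed vector $a$, a fixed symmetric matrix $A$ and $x\ge1$,*

$$
\mathbb P(|a^\top u|>x\|a\|)\le2e^{-cx^2},\qquad \mathbb P(|u^\top Au-\mathrm{Tr}A|>x\|A\|_F)\le2e^{-cx}.
$$

*(iii) (Matrix Bernstein [16].) If $X_i$ are independent positive semidefinite $k\times k$ matrices with $\|X_i\|\le L$ and $\|\sum_i\mathbb EX_i\|\le m$, then*

$$
\mathbb P\Big(\Big\|\sum_i(X_i-\mathbb EX_i)\Big\|>x\Big)\le2k\exp\Big(-\frac{x^2}{2L(m+x/3)}\Big).
$$

Since $\|u\|^2=d$, we may replace $\|A\|_F$ by $\|A-I\|_F$ in (ii). At the cost of logarithmic factors, (ii) and (iii) hold simultaneously in polynomially many applications. When $a$ or $A$ is random but independent of $u_i$, we first apply (ii) conditionally and then bound the resulting norm. All estimates below are understood on the intersection of these high-probability events.

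We repeatedly use

$$
d^{-1/2}\le h^2,\qquad d/N\le h^3,\qquad \epsilon:=h/\sqrt d\le h^3.
$$

Put $\gamma=1/4-\lambda=c_\beta/(d\sigma^4)$.

**Coordinates.** The ratio $F$ is invariant under invertible linear changes of the features, with the corresponding change of parameter. We may therefore write

$$
x_i=r_iz_i,\qquad z_i=(b_i,u_i),\qquad r_i^2=1+R_i,\qquad b_i=\frac{\eta_i}{\sigma r_i},
$$

where the $u_i$ are as in Lemma 2 and are independent of all the $(\eta_j,R_j)$. Index the first coordinate by $0$, with unit vector $\mathbf e_0$, and index the remaining block by $\perp$. Define

$$
\pi_i=\omega(\eta_i)r_i^2,\qquad p_i=\frac{\pi_i}{\kappa(\beta)N},\qquad M(v)=\sum_iv_iz_iz_i^\top,\qquad S=M(p),
$$

and consider the convex function

$$
G(v)=\mathrm{Tr}\big(M(v)^{-1}S\big)+d\sum_i\frac{v_i}{\pi_i},\qquad v\ge0.
$$

If $v_i=a\pi_i\Gamma_i$ with $\Gamma$ a distribution, then $G(v)=F(\Gamma;\theta)/(a\kappa(\beta))+da$. Minimizing over $a>0$ shows that the minimizers of $G$ correspond bijectively to the solutions of (1). Moreover,

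$$
\partial_iG=\frac d{\pi_i}-\psi_i,\qquad \psi_i(v)=z_i^\top M(v)^{-1}SM(v)^{-1}z_i.
$$

**The candidate samples.** Let

$$
v_i^0=\frac{(g_i)_+}{2d},\qquad \mathcal C=\{i:R_i-\lambda\eta_i^2/2>\tau-h^{5/2}\},\qquad n=|\mathcal C|,\qquad B_i=1+|b_i|.
$$

These objects do not depend on the $u_i$, and $v^0$ is supported on $\mathcal C$. For all $i$, we have $\eta_i\prec1$, $R_i\prec d^{-1/2}$, $B_i\prec1/h$, $\|z_i\|^2\le2d$ and $p_i\prec h^3/d$. For $i\in\mathcal C$, Lemma 1 gives $\eta_i\prec h$, $B_i\prec1$ and $g_i\prec h^2$.

By Lemma 1, (3) and the scalar Bernstein inequality,

$$
d\le n\prec\frac d{h^2},\qquad
\Big|\sum_iv_i^0-1\Big|+\Big|\sum_iv_i^0b_i^2-1\Big|+\Big|\sum_ip_i-1\Big|\prec d^{-1/2}.
$$

From now on we condition on all the $(\eta_i,R_i)$. Lemma 2(iii) gives

$$
\Big\|\sum_{i\in\mathcal C}z_iz_i^\top\Big\|\prec n,\qquad \|M(v^0)-I\|\prec h. \tag{9}
$$

Before the first coordinate is divided by $\sigma$, the same inequality puts $S$ within $O_\prec(\sqrt{d/N})$ of $\mathrm{diag}(c_\beta,I)$. Hence

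$$
S_{00}=\frac{c_\beta+O_\prec(h^{3/2})}{\sigma^2},\qquad \|S_{0\perp}\|\prec h^{1/2},\qquad \|S_{\perp\perp}-I\|\prec h^{3/2}. \tag{10}
$$

In particular $S\succeq I/2$. The matrix $S^{(i)}=S-p_iz_iz_i^\top$ is independent of $u_i$ and also satisfies (10).

For $a\in\mathbb R^{\mathcal C}$, put $[a]^2=d^2\|a\|^2+d(\sum_ia_i)^2$. Since $n=o(d^2)$, Lemma 2(i) and (9) give, uniformly in $a$,

$$
\|M(a)_{\perp\perp}\|_F\asymp[a],\qquad
\Big\|\sum_ia_iz_i\Big\|\prec\sqrt n\,\|a\|,\qquad
\|M(a)\|_F\prec\sqrt{nd}\,\|a\|. \tag{11}
$$

**The box.** Let

$$
\mathcal B=\big\{v\in\mathbb R_+^{\mathcal C}:\ \|v-v^0\|_\infty\le h^{5/2}/d\big\},
$$

with vectors extended by zero outside $\mathcal C$. Write $v_{-i}$ for $v$ with its $i$th entry set to zero, and $\mathcal B_{-i}=\{v_{-i}:v\in\mathcal B\}$.

Every $v\in\mathcal B$ has $\|v\|_\infty\prec h^2/d$. By (9), $\|M(v)-I\|\prec h^{1/2}$ on $\mathcal B$ and on every $\mathcal B_{-i}$, so $I/2\preceq M(v)\preceq2I$ there. For $v\in\mathcal B$, $a\in\mathbb R^{\mathcal C}$, $M=M(v)$ and $A=M(a)$, it follows that

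$$
a^\top\nabla^2G(v)\,a=2\,\mathrm{Tr}(M^{-1}AM^{-1}AM^{-1}S)\gtrsim\|A\|_F^2\gtrsim[a]^2. \tag{12}
$$

### B.2 A formula for the gradient

**Lemma 3.** *Let $v\in\mathcal B$ be a random vector with the following properties.*

1. *$[v-v^0]\prec h^2\sqrt d$.*
2. *For every $i\le N$, there is $v^{(i)}\in\mathcal B_{-i}$, not depending on $u_i$, with $\|v_{-i}-v^{(i)}\|\prec h^3/d$ uniformly in $i$.*

*Then there are $\mu=1+O_\prec(h^2)$ and $\Lambda=d(1+O_\prec(h^2))$ such that, for all $i\le N$,*

$$
(1+\Lambda v_i)^2\,\frac{\psi_i(v)}d=\mu+\frac{\gamma\eta_i^2}{r_i^2}+\frac{p_i\Lambda^2}d+O_\prec(\epsilon B_i^2). \tag{13}
$$

*With $\alpha=1-\mu-\tau\prec h^2$, it follows that*

$$
\frac{\partial_iG(v)}d=2dv_i-g_i+\alpha+O_\prec(h^3),\qquad i\in\mathcal C. \tag{14}
$$

*Proof.* Let $E=M(v)-I$. The first hypothesis, (9) and (11) imply

$$
\|E\|_F\prec h\sqrt d,\qquad \|E\mathbf e_0\|\prec h,\qquad \mathrm{Tr}E_{\perp\perp}=d\Big(\sum_iv_i-1\Big)\prec dh^2.
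$$

Set $\bar Q=(M(v)^{-1})_{\perp\perp}$, $\Lambda=\mathrm{Tr}\,\bar Q$ and $\mu=\mathrm{Tr}(\bar QS_{\perp\perp}\bar Q)/d$. The identity $M(v)^{-1}=I-E+EM(v)^{-1}E$ gives $\Lambda=d+O_\prec(dh^2)$. Since $\|\bar Q-I\|_F\prec h\sqrt d$, the same estimate holds for $\mathrm{Tr}\,\bar Q^2$. Then (10) gives

$$
d\mu=\mathrm{Tr}\,\bar Q^2+d\Big(\sum_ip_i-1\Big)+\mathrm{Tr}\big((\bar Q^2-I)(S_{\perp\perp}-I)\big)=d+O_\prec(dh^2).
$$

Fix $i$, and put $P=M(v^{(i)})^{-1}$, $Q=P_{\perp\perp}$ and $\xi=Pz_i$. The second hypothesis, (11) and $v_i\|z_i\|^2\prec h^2$ give

$$
\|P-M(v)^{-1}\|_F\prec h^2,\qquad \|P-I\|_F\prec h\sqrt d,\qquad \|(P-I)\mathbf e_0\|\prec h. \tag{15}
$$

Using only $\|P\|\le2$ and the independence of $P$ from $u_i$, Lemma 2(ii) gives

$$
|\xi_0|\prec B_i,\qquad \max_{j\in\mathcal C\setminus\{i\}}|z_j^\top\xi|\prec\sqrt d\,B_i. \tag{16}
$$

Let $q=M(v_{-i})^{-1}z_i$. By the resolvent identity, (11) and (16),

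$$
\|q-\xi\|\le2\Big\|\sum_{j\ne i}(v_j-v_j^{(i)})(z_j^\top\xi)z_j\Big\|\prec\sqrt{nd}\,B_i\,\frac{h^3}d\prec h^2B_i.
$$

Together with (15) and Lemma 2(ii), this yields

$$
q_0=b_i+O_\prec(hB_i),\qquad \|q_\perp-Qu_i\|\prec hB_i.
$$

Both $Q$ and $QS^{(i)}_{\perp\perp}Q$ are independent of $u_i$ and within $O_\prec(h\sqrt d)$ of $I$ in Frobenius norm. By (15), their traces are within $O_\prec(h^2\sqrt d)$ of $\Lambda$ and $d\mu$, respectively. Lemma 2(ii) and (10) therefore give

$$
\begin{aligned}
z_i^\top q&=\Lambda+O_\prec(h\sqrt d\,B_i^2),&
q_\perp^\top S^{(i)}_{\perp\perp}q_\perp&=d\mu+O_\prec(h\sqrt d\,B_i^2),\\
S^{(i)}_{00}q_0^2&=c_\beta b_i^2/\sigma^2+O_\prec(B_i^2/h),&
q_0S^{(i)}_{0\perp}q_\perp&=O_\prec(B_i^2).
\end{aligned}
$$

All four errors are $O_\prec(d\epsilon B_i^2)$, and $c_\beta b_i^2/\sigma^2=d\gamma\eta_i^2/r_i^2$. The Sherman–Morrison formula reads

$$
\psi_i(v)=\frac{q^\top S^{(i)}q+p_i(z_i^\top q)^2}{(1+v_iz_i^\top q)^2}.
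$$

Substitution proves (13), since $z_i^\top q\le4d$, $p_id\prec h^3$, and $v_i=0$ outside $\mathcal C$.

For $i\in\mathcal C$, we have $1/\pi_i=1-R_i+\eta_i^2/4+O_\prec(h^4)$. Also, (13) gives $\psi_i/d=\mu+\gamma\eta_i^2-2dv_i+O_\prec(h^3)$. Subtracting proves (14). ∎

### B.3 The minimizer over the box

Let $\hat v$ minimize $G$ over $\mathcal B$. Steps 1 and 2 verify the hypotheses of Lemma 3 for $\hat v$. Steps 3 and 4 show that it is the global minimizer.

**Step 1: distance from $v^0$.** Lemma 3 applies to $v^0$, with $v^{(i)}=v^0_{-i}$. Put $\Delta=\hat v-v^0$. The quantity $2dv_i^0-g_i$ is nonnegative, and it is positive only when $v_i^0=0$, in which case $\Delta_i\ge0$. By (14),

$$
\langle\nabla G(v^0),\Delta\rangle\ge-O_\prec\Big(dh^2\Big|\sum_i\Delta_i\Big|+dh^3\sqrt n\,\|\Delta\|\Big)\ge-O_\prec(h^2\sqrt d)\,[\Delta].
$$

Since $G(\hat v)\le G(v^0)$, (12) implies $[\Delta]\prec h^2\sqrt d$. In particular,

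$$
\sum_i\hat v_i=1+O_\prec(h^2). \tag{17}
$$

**Step 2: deleting one sample.** Fix $i\le N$. Let $G^{(i)}$ be $G$ with $S$ replaced by $S^{(i)}$, and let $v^{(i)}$ be its minimizer over $\mathcal B_{-i}$. The minimizer is unique on our event, by the argument for (12). Whenever there is no unique minimizer, set $v^{(i)}=v^0_{-i}$. This definition does not involve $u_i$.

The vector $\hat v_{-i}$ minimizes over $\mathcal B_{-i}$ the function $f$ obtained from $G$ by fixing its $i$th argument at $\hat v_i$. Adding the first-order optimality inequalities for the two minimizers and using (12) gives

$$
d^2\|\hat v_{-i}-v^{(i)}\|\lesssim\|\nabla f(v^{(i)})-\nabla G^{(i)}(v^{(i)})\|, \tag{18}
$$

where the gradients have coordinates $j\in\mathcal C\setminus\{i\}$.

Put $P=M(v^{(i)})^{-1}$, $\xi=Pz_i$, $a_j=z_j^\top\xi$ and $\vartheta=\hat v_i/(1+\hat v_iz_i^\top\xi)\prec h^2/d$. By Sherman–Morrison, the $j$th coordinate of the difference in (18) is

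$$
2\vartheta a_j\,z_j^\top PS^{(i)}\xi-\vartheta^2a_j^2\,\xi^\top S^{(i)}\xi-p_i(1-\vartheta z_i^\top\xi)^2a_j^2.
$$

Here $0\le\vartheta z_i^\top\xi\le1$ and $\|\xi\|\prec\sqrt d$. The bounds (16) apply, and (9) gives $\|a\|\prec\sqrt{nd}$.

The first two terms vanish unless $i\in\mathcal C$. In that case, (10) and (16) give $\|S^{(i)}\xi\|\prec h^{-2}+\sqrt d\prec\sqrt d$. Using (9) again, the Euclidean norms over $j$ of the three terms are, respectively,

$$
O_\prec(h^2\sqrt n),\qquad O_\prec(h^4\sqrt n),\qquad O_\prec(h^3B_i\sqrt n).
$$

Each is $O_\prec(h\sqrt d)$, and $h\sqrt d\le dh^3$. Hence (18) gives $\|\hat v_{-i}-v^{(i)}\|\prec h^3/d$, and Lemma 3 applies to $\hat v$.

**Step 3: the added constraints are inactive.** Write (14) at $\hat v$ as

$$
\partial_iG(\hat v)/d=2d\hat v_i-(g_i-\alpha+e_i'),\qquad e_i'\prec h^3.
$$

Optimality over the box says that $\hat v_i$ is the projection of $(g_i-\alpha+e_i')/(2d)$ onto the interval

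$$
\big[(v_i^0-h^{5/2}/d)_+,\ v_i^0+h^{5/2}/d\big].
$$

Let $e^*=h^3+\max_i|e_i'|$ and $\varrho=h^3/(2d\|v^0\|_\infty)$. Since $1/(2n)\le\|v^0\|_\infty\prec h^2/d$, the number $\varrho$ equals $h$ up to logarithmic factors.

If $\alpha\ge e^*$, then $\hat v_i\le(v_i^0-h^3/(2d))_+\le(1-\varrho)v_i^0$ for all $i$. If $\alpha\le-e^*$, then $\hat v_i\ge v_i^0+h^3/(2d)\ge(1+\varrho)v_i^0$ whenever $v_i^0>0$. Both cases contradict (17), so $\alpha\prec h^3$.

Consequently $(g_i-\alpha+e_i')_+/(2d)$ is within $o(h^{5/2}/d)$ of $v_i^0$, and

$$
\hat v_i=\frac{(g_i-\alpha+e_i')_+}{2d},\qquad i\in\mathcal C. \tag{19}
$$

Thus $\partial_iG(\hat v)\ge0$ on $\mathcal C$, with equality when $\hat v_i>0$.

**Step 4: the remaining samples.** Let $i\notin\mathcal C$. Since $\mu=1-\tau+O_\prec(h^3)$, (13) gives

$$
\frac{r_i^2\psi_i(\hat v)}d=1+\frac{\eta_i^2}4+g_i+O_\prec(h^3+h\eta_i^2).
$$

Here $g_i\le-h^{5/2}-\lambda\eta_i^2/2$ and $\lambda\ge1/\log d$. The right side is therefore strictly less than $1+\eta_i^2/4\le1/\omega(\eta_i)$, which means $\partial_iG(\hat v)>0$.

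By convexity, $\hat v$ minimizes $G$ over $\mathbb R_+^N$. The strict inequalities force every minimizer to vanish outside $\mathcal C$, and (12) then gives uniqueness.

Since $\hat\Gamma_i\propto\hat v_i/\pi_i$, (17) gives $\hat\Gamma_i=(1+O_\prec(h^2))\hat v_i$. Now (19) proves (4) on $\mathcal C$. Outside $\mathcal C$, we may take $e_i=0$.

Finally, $\|\hat\Gamma-v^0\|_1\prec nh^3/d\prec h$. The support size lies between the binomial counts $\#\{i:g_i>h^{5/2}\}$ and $\#\{i:g_i>-h^{5/2}\}$. Both are $(1+o(1))s$ by Lemma 1. ∎

## C Proof of Theorem 2

**Parameters and support size.** By (6), (7) and $\lambda\asymp1/(1+\zeta_+)$, the sequence $\zeta$ tends to $-\infty$ in case (a), stays bounded in case (b), and tends to $+\infty$ in case (c).

In case (a), (8) gives $\lambda\to1/4$. Then (6) gives $-\tau\sim a^2/4$ and $s\sim12d/a^2$.

In case (b), every limit point of $(\lambda,\zeta)$ solves (5). To see that the solution is unique, use the first equation to write $\lambda$ as a constant multiple of $m_{3/2}(\zeta)^2$. This is strictly decreasing in $\zeta$. So is $\lambda m_{3/2}/m_{5/2}$, because

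$$
\Big(\log\frac{m_{3/2}^3}{m_{5/2}}\Big)'=-\frac92\frac{m_{1/2}}{m_{3/2}}+\frac52\frac{m_{3/2}}{m_{5/2}}<0
$$

by the Cauchy–Schwarz inequality $m_{3/2}^2\le m_{1/2}m_{5/2}$. The second equation therefore has at most one root.

In case (c), (6)–(8) give

$$
\zeta^2\sim2\log(N/d^{7/4}),\qquad \lambda\zeta\to(8c_\beta)^{-1/2},\qquad s\sim\sqrt2\,\zeta d^{3/2}.
$$

With Theorem 1, these relations prove the three formulas for $\hat s$.

**The queried logit.** For any sequence of test functions with $|f|\le1$, Theorem 1 and Bernstein's inequality give

$$
\sum_i\hat\Gamma_if(\eta_i)=\frac N{2d}\mathbb E\big[(R-\lambda\eta^2-\tau)_+f(\eta)\big]+o(1).
$$

By the density approximations in Appendix A, the law on the right is within $o(1)$ in total variation of the law of

$$
d^{-1/4}\big(\sqrt2\,W/\lambda\big)^{1/2}\,Y.
$$

Here $W$ and $Y$ are independent, $W$ has density proportional to $w^{3/2}\varphi(\zeta+w)$ on $w>0$, and $Y$ has the Epanechnikov law.

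In case (a), $W/|\zeta|\to1$, which gives the stated limit. In case (b), integrating out $W$ gives the stated density. In case (c), $2\zeta W$ converges in law to $\chi_5^2$. The variable $Y$ is distributed as one coordinate of a uniform unit vector in $\mathbb R^5$, so $\sqrt{2\zeta W}\,Y$ converges to a standard normal. The limiting variance of $d^{1/4}\hat\eta$ is therefore $\lim(\sqrt2\lambda\zeta)^{-1}=2\sqrt{c_\beta}$.

**Uncertainty rules.** In case (a), substitute $\eta=ay$. Since $R/a^2\to0$ in $L^1$, we have

$$
a^{-2}(R-\lambda a^2y^2-\tau)_+\to(1-y^2)_+/4
$$

in $L^1$, uniformly for $|y|\le1$. The weights $v_i^0$ and $(a^2-\eta_i^2)_+/(8d)$ both have expected total $1+o(1)$, so $v^0$ has expected mass $o(1)$ on $|y|>1$. Hence

$$
\mathbb E\sum_i\Big|v_i^0-\frac{(a^2-\eta_i^2)_+}{8d}\Big|\to0,
$$

and Theorem 1 gives the claim.

In cases (b) and (c), Theorem 1 shows that, with high probability, $\hat\Gamma$ gives no mass to $\{i:R_i<\tau-h^{5/2}\}$. An uncertainty rule is independent of the $R_i$, so it gives this set expected mass $\mathbb P(R<\tau-h^{5/2})$. This tends to $\Phi(\zeta_\nu)$ in case (b) and to one in case (c). ∎

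## D Proof of Theorem 3

We first evaluate weights that do not depend on the directions $u_i$.

**Lemma 4.** *Let $w\ge0$ be supported on $\mathcal C$ and be a function of $(\eta_i,R_i)_{i\le N}$. Suppose that, with high probability,*

$$
\bar w:=\sum_iw_i\in[1/2,2],\qquad \|w\|_\infty\le d^{-1-\delta/2},\qquad \sum_iw_i\eta_i^2\ge d^{-3/4}.
$$

*Then $\bar w\,F(w;\theta^*)/d\to\kappa(\beta_*)/\kappa(\rho_\perp)$.*

*Proof.* Rotate the last $d$ coordinates so that $\theta^{*\top}x_i=a\eta_i+\rho_\perp r_iu_{i1}$, where $|a|\le\beta_*/\beta$. On $\mathcal C$ this equals $\rho_\perp u_{i1}+O_\prec(h)$. Since $\log\omega$ is 1-Lipschitz, uniformly on $\mathcal C$,

$$
r_i^2\,\omega(\theta^{*\top}x_i)=(1+o(1))\,\omega(\rho_\perp u_{i1}).
$$

Rescale the first coordinate using $\sigma_w$ in place of $\sigma$, where $\sigma_w^2=\bar w^{-1}\sum_iw_i\eta_i^2/r_i^2\gtrsim d^{-3/4}$. We still have $\|z_i\|^2\le2d$. By sign symmetry, the conditional mean of $\sum_iw_i\omega(\rho_\perp u_{i1})z_iz_i^\top$ is

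$$
\bar wD,\qquad D=\mathrm{diag}(k_0,k_1,k_2,\dots,k_2).
$$

Here

$$
k_0=\mathbb E\,\omega(\rho_\perp u_{i1})\to\kappa(\rho_\perp),\qquad
k_1\to\mathbb E[Z^2\omega(\rho_\perp Z)]>0,\qquad
k_2=\frac{dk_0-k_1}{d-1}\to\kappa(\rho_\perp).
$$

Each summand has norm at most $2d^{-\delta/2}$, so the deviation from the mean is $o(1)$ by Lemma 2(iii). Thus $4I_w(\theta^*)$ lies between $(1\pm o(1))\bar wD$ in the semidefinite order, and

$$
\bar w\,F(w;\theta^*)=(1+o(1))\,\mathrm{Tr}\big(4D^{-1}I_U(\theta^*)\big).
$$

The first two diagonal entries of $4I_U(\theta^*)$ are $O(d^{3/4})$ and $O(1)$. The others sum to

$$
\frac1N\sum_i\omega(\theta^{*\top}x_i)\,r_i^2(d-u_{i1}^2)=(1+o(1))\,d\,\kappa(\beta_*).
$$

This proves the lemma. ∎

*Proof of Theorem 3.* Let $w_i^\pm=(g_i\pm h^{5/2})_+/(2d)$. By Theorem 1, $w^-\le\hat\Gamma\le w^+$ with high probability. Both vectors are supported on $\mathcal C$, have entries $O_\prec(h^2/d)$, and are within $O_\prec(h^{1/2})$ of $v^0$ in $\ell_1$. Hence their totals tend to one, and $\sum_iw_i^\pm\eta_i^2\sim\sigma^2\gtrsim d^{-1/2}$.

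Lemma 4 applies to both vectors. Since $F$ is nonincreasing in each weight, the first limit follows. Applying it with the pilot equal to $\theta^*$ gives $\min_\Gamma F(\Gamma;\theta^*)/d\to\kappa(\beta_*)$, which proves the second limit.

The first inequality holds because $\kappa$ is decreasing on $[0,\infty)$ and $\rho_\perp\le\beta_*$. The second follows from $\omega(\eta)\ge e^{-\eta^2/4}$. ∎

## E Proof of Theorem 4

The error in (4) can exceed the fluctuations of $R_i$, so we rank the samples using the sharper formula (13). Define

$$
k(\eta)=\omega(\eta)(1+\gamma\eta^2)-1,\qquad X_i=R_i+k(\eta_i).
$$

The bounds $1-\eta^2/4\le\omega(\eta)\le(1+\eta^2/4)^{-1}$ give

$$
-\frac{\eta^2}4\le k(\eta)\le-\frac{\lambda\eta^2}{1+\eta^2/4},\qquad k(\eta)=-\lambda\eta^2+O(\eta^4). \tag{20}
$$

**Step 1: ranking.** Put $\epsilon'=\sqrt{h/d}$. We claim that, with high probability, for all $i,j$,

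$$
\hat\Gamma_j>0\ \text{ and }\ \hat\Gamma_j\ge\hat\Gamma_i\quad\Longrightarrow\quad X_j\ge X_i-\epsilon'. \tag{21}
$$

If $i\notin\mathcal C$, then (20) gives $X_i\le\tau-h^{5/2}$, by considering $\eta_i^2\le4$ and $\eta_i^2>4$ separately. On the other hand, (4) and (20) give $X_j\ge\tau-O_\prec(h^3)$. This proves (21) in that case.

Now let $i\in\mathcal C$. Write $\hat v_l=A\pi_l\hat\Gamma_l$ for all $l$, where $A=1+o(1)$, and set

$$
\Psi(x)=\mu x+\frac{\Lambda^2}{d\,\kappa(\beta)N}x^2-(1+\Lambda A\hat\Gamma_jx)^2.
$$

Then $\Psi'=1+O_\prec(h^2)$ on $[0,2]$. Optimality gives $\pi_j\psi_j=d$ and $\pi_i\psi_i\le d$. Multiplying (13) by $\pi_j$ or $\pi_i$, and using $\hat\Gamma_i\le\hat\Gamma_j$, we obtain

$$
\Psi(\pi_j)+\gamma\omega(\eta_j)\eta_j^2=O_\prec(\epsilon),\qquad
\Psi(\pi_i)+\gamma\omega(\eta_i)\eta_i^2\le O_\prec(\epsilon).
$$

For $l\in\mathcal C$, we have $\gamma\eta_l^2\prec1/(dh^2)\le d^{-1/2}$. Subtract the two relations, apply the mean value theorem, and divide by $\Psi'$. This gives

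$$
\pi_j+\gamma\omega(\eta_j)\eta_j^2\ge\pi_i+\gamma\omega(\eta_i)\eta_i^2-O_\prec(\epsilon).
$$

On $\mathcal C$, we also have $\pi_l+\gamma\omega(\eta_l)\eta_l^2=1+X_l+O_\prec(h^2/\sqrt d)$. Since $\epsilon=\sqrt h\,\epsilon'$, this proves (21).

**Step 2: removing the dependence on the directions.** Let $X=R+k(\eta)$ be a generic score. The density approximation for $R$ in Appendix A and $\sqrt h\log d\to0$ imply that, uniformly in $x$,

$$
\mathbb P(R>x-\epsilon')\le(1+o(1))\,\mathbb P(R>x)+N^{-2}. \tag{22}
$$

Conditioning on $\eta$ gives the same bound for $X$.

Fix $\iota\in(0,1/4)$. Choose deterministic $x_\pm$ with $N\,\mathbb P(X>x_\pm)=(1\pm\iota)K$, which is possible because $K\le s=o(N)$. By (22) and binomial concentration,

$$
\#\{i:X_i>x\}=(1\pm\iota+o(1))K\qquad\text{for } |x-x_\pm|\le\epsilon'. \tag{23}
$$

Let $T$ be the set of the $K$ largest weights, and let $x_*=\min_{j\in T}X_j$. With high probability $K\le\hat s$, so every weight in $T$ is positive and $T\subseteq\mathcal C$. By (21),

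$$
\{i:X_i>x_*+\epsilon'\}\subseteq T\subseteq\{i:X_i\ge x_*\}.
$$

Comparison with (23) gives $x_+<x_*\le x_--\epsilon'$. Hence

$$
T^-\subseteq T\subseteq T^+,\qquad T^\pm=\{i\in\mathcal C:X_i>x_\pm\},
$$

and $T^-$ contains every index with $X_i>x_-$. The sets $T^\pm$ do not depend on the $u_i$.

**Step 3: information in the direction of the pilot.** For $|\eta|\le d^{-5/16}$, (20) gives $-\epsilon'\le k(\eta)\le0$. Therefore

$$
\begin{aligned}
\mathbb P(X>x_-)&\ge\mathbb P(|\eta|\le d^{-5/16})\,\mathbb P(R>x_-+\epsilon'),\\
\mathbb P(X>x_-,\ |\eta|\le d^{-1/3})&\le\mathbb P(|\eta|\le d^{-1/3})\,\mathbb P(R>x_-).
\end{aligned}
$$

By (22), the probability on the second line is $o(K/N)$. Markov's inequality shows that all but $o(K)$ elements of $T^-$ have $|\eta_i|>d^{-1/3}$. Thus

$$
\frac1K\sum_{i\in T^\pm}\eta_i^2\ge\frac12d^{-2/3}
$$

with high probability.

Lemma 4 now applies to $\mathbf 1_{T^-}/K$ and $\mathbf 1_{T^+}/K$. These vectors bracket $\Gamma^{(K)}$, and their totals are within $\iota+o(1)$ of one. Monotonicity of $F$, followed by $\iota\to0$, completes the proof. ∎
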